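\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fhi}{F^{\mathrm{hi}}}
\DeclareMathOperator{\Leap}{Leap}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Noise-tolerant and statistical query learning\\ of Gaussian multi-index models\\ are quasi-polynomially equivalent under LWE}
\author{Claude}
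\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kearns asked whether learning with random label noise is more powerful than learning from statistical queries (SQ). This paper answers the question for Gaussian multi-index models at the scale of quasi-polynomial time, assuming subexponential hardness of learning with errors (LWE). Take any rotation-invariant class whose links are arbitrary functions of polylogarithmically many projections, each read to polylogarithmic precision. If any algorithm learns the class with noise, then so does one fixed SQ algorithm. For weak learning, the same holds for one-hidden-layer networks and halfspace decision trees of unrestricted rank. The proof reduces LWE to the orbit of an \emph{arbitrary} such target whose low-degree alignment is small. Earlier reductions had to design their targets.
\end{abstract}

\section{Introduction}

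Can an algorithm that withstands random label noise do anything that statistical queries cannot? Kearns~\cite{Kea98} proved that every SQ algorithm tolerates random classification noise of rate $\eta$, at a cost polynomial in $1/(1-2\eta)$, and he asked about the converse. The converse is now used routinely as a heuristic: an SQ lower bound is read as evidence against all noise-tolerant algorithms.

Gaussian multi-index models, whose label depends on a few linear projections of a Gaussian input, are a prominent case. Their complexity has been characterized, link function by link function, for SQ algorithms and low-degree polynomials~\cite{DLB25,DIKZ25,DIKR25}, with lower bounds in the tradition of~\cite{DKS17}. But, as~\cite{BS26} stresses, such bounds do not formally cover even ordinary stochastic gradient descent (SGD). With exact real labels, lattice reduction does beat them~\cite{SZB21}. In this setting Kearns' question becomes:
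\begin{quote}
If a class of Gaussian multi-index models is hard for statistical queries, is it hard for every noise-tolerant algorithm? Or does some link function have structure that another algorithm can exploit?
\end{quote}
We prove the first alternative under LWE, when ``efficient'' means quasi-polynomial time.

Two results on Kearns' general question point the other way. Blum, Kalai and Wasserman~\cite{BKW03} separate the models under the uniform distribution. Their gap is $n^{\Omega(\log\log n)}$, which is quasi-polynomial, and their noise rate is constant. Feldman~\cite{Fel17} obtains an exponential gap at all noise rates for distribution-independent learning, and leaves the case of a fixed distribution open. Our result shows that no such gap can come from the multi-index classes considered here.

There are also cryptographic lower bounds for Gaussian inputs. The reductions from lattice problems and LWE to continuous LWE~\cite{BRST21,GVV22} yield hardness for periodic neurons~\cite{SZB21}, for agnostic learning of halfspaces~\cite{Tie23,DKR23}, and for one-hidden-layer networks~\cite{LZZ25}. Each of these works plants a periodic function of one hidden direction. Other reductions build a network that evaluates a pseudorandom generator~\cite{DV21}. On the hypercube, Abbe and Boix-Adser\`a~\cite{AB22} use sign-flip symmetry to reduce learning parities with noise to SGD on one particular function, the sum modulo $8$. All these results show that \emph{some} target is hard. An equivalence needs a reduction for \emph{every} target that is hard for SQ. The closest precedent in spirit is the universality result of~\cite{BB20}, which concerns polynomial sample-size gaps for sparse mixtures under a planted clique assumption.

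A way to argue about an unspecified target comes from Abbe, Cornacchia, H\k{a}z{\l}a and Marquis~\cite{ACHM22}. They assume only that a Boolean target has negligible alignment with a random neuron. From this they deduce that its Fourier spectrum lies at high degrees. They then pass to its orbit under the symmetries of the learner, and show that the orbit is hard for noisy gradient descent. We follow the same route, from alignment to spectrum to orbit, and replace the last step by a reduction.

Two obstacles arise. First, alignment controls Hermite degrees, while LWE produces plane waves, and a sum of waves can be poorly aligned through cancellation. We show that the slow waves can be filtered out at the cost of a factor $2$ in total weight. Second, the remaining waves point in arbitrarily correlated directions, and LWE says nothing about correlated secrets. We therefore let the secret select an element of the symmetry group: it flips the signs of blocks of coordinates. Every wave of the target then becomes an LWE sample for the same secret. Both steps work conditionally on a subspace that has already been found, which takes us from weak to strong learning.

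\section{Definitions and Theoretical Contributions}\label{sec:def}

Inputs are $x\sim\cN(0,I_n)$, and $n$ is larger than an absolute constant. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Gaussian $L^2$ norm. A sequence is \emph{quasi-polynomial} if it is at most $2^{(\log n)^{O(1)}}$, and \emph{visible} if it is positive with a quasi-polynomial inverse.

\begin{definition}[Targets and noise]
A \emph{target} with $L\ge2$ labels is a measurable map $f=(f_1,\dots,f_L)$ from $\R^n$ to the probability simplex. It has \emph{index} $r$ if it depends only on the projection of $x$ on a subspace $W$ of dimension at most $r$. For $\delta\in(0,1]$, the law $\cD_\delta(f)$ of an example $(x,y)$ is given by
\[
\Pr[y\mid x]=\delta f_y(x)+(1-\delta)/L .
\]
\end{definition}

For a Boolean concept this is random classification noise with $\delta=1-2\eta$. We measure error by $\|h-f\|^2=\sum_y\|h_y-f_y\|^2$. For two deterministic classifiers, this is twice their probability of disagreement.

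A \emph{learner of cost $T$} is a randomized Boolean circuit of size $T$. It reads binary digits of its training examples and of a test point $x$, and outputs a point $h(x)$ of the simplex. An \emph{SQ learner} instead asks for expectations under $\cD_1(f)$ of functions bounded by $1$, up to a tolerance. Its cost bounds its running time, its inverse tolerance, and the time to evaluate its queries and its hypothesis.

\begin{definition}[Learnability]
A class $\cC=(\cC_n)$ is \emph{learnable with noise} if, for all visible $\epsilon$ and $\delta$, there are learners of quasi-polynomial cost that, for every $f\in\cC_n$, achieve $\|h-f\|\le\epsilon$ from $\cD_\delta(f)$ with probability at least $2/3$. It is \emph{SQ learnable} if, for all visible $\epsilon$, SQ learners of quasi-polynomial cost achieve this. For \emph{weak} learnability, the goal is instead $\|h-f\|^2\le\|f-\E f\|^2-\gamma$ for some visible $\gamma$.
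\end{definition}

We need one regularity condition, a form of Barron's~\cite{Bar93}.

\begin{definition}[Shallow targets]
A \emph{cosine network} is a function $F(x)=\int\cos(\xi\cdot x+\theta)\,d\mu(\xi,\theta)$ with $\mu$ a finite positive measure. Its \emph{weight} is the mass of $\mu$, and its \emph{bandwidth} is the supremum of $|\xi|$ on the support. For $D\ge1$, a function $g$ is \emph{$D$-shallow} if, for every integer $1\le k\le n$, some cosine network $F$ of weight at most $n^D$ and bandwidth at most $n^{Dk}$ has $\|g-F\|\le n^{-k}$. A target is $D$-shallow if every $f_y$ is.
\end{definition}

\begin{remark}\label{rem:examples}
For $D\le n$, the following are $O(D)$-shallow (see Appendix~\ref{app:examples}).
\begin{itemize}
\item[i)] Decision trees of depth $D$ that query halfspaces and have leaf values in $[0,1]$.
\item[ii)] Multi-index models with an \emph{arbitrary} link that reads $r$ projections, each quantized into $2^p$ intervals, where $rp\le D$.
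\item[iii)] One-hidden-layer networks whose width, weights and biases are at most $n^D$, with threshold activation or a $1$-Lipschitz activation $\sigma$ with $|\sigma(0)|\le1$.
\end{itemize}
\end{remark}

\begin{definition}[LWE]
Let $q>2\ell$ be an integer, and let $\chi$ be a symmetric law on $\Z_q$ with $\kappa:=\E_{e\sim\chi}\cos(2\pi e/q)\ge1/2$. A secret $s\in\{\pm1\}^\ell$ is drawn uniformly. The problem $\mathrm{LWE}_\ell$ is to distinguish independent samples $(a,\,a\cdot s+e)$, with $a$ uniform in $\Z_q^\ell$ and $e\sim\chi$, from uniform samples in $\Z_q^\ell\times\Z_q$.
\end{definition}

\begin{assumption}[Subexponential LWE]\label{ass}
There are $c\in(0,1)$ and parameters $q=\ell^{O(1)}$ and $\chi$ as above such that, for all large $\ell$, no circuit of size $2^{\ell^c}$ has advantage $2^{-\ell^c}$ on $\mathrm{LWE}_\ell$.
\end{assumption}

A discrete Gaussian of standard deviation $q/10$ is an admissible $\chi$. The usual problem~\cite{Reg09}, with a uniform secret, reduces to the one with a sign secret with polynomial changes in the parameters~\cite{BLPRS13,Mic18}.

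\begin{theorem}[Main theorem, informal]
Under subexponential LWE, a rotation-invariant class of shallow targets of polylogarithmic index is learnable with noise if and only if it is SQ learnable. For weak learning, no bound on the index is needed.
\end{theorem}

\begin{remark}
The theorem does not settle Kearns' question for arbitrary classes, and it does not distinguish polynomial from quasi-polynomial time. As in Kearns' model, the learner must cope with high noise: the reduction uses $\delta$ of order $1/(Ln^D)$. We make no claim about algorithms that tolerate only a small noise rate.
\end{remark}

\section{Formal Results}\label{sec:results}

For a subspace $V$, write $x=(u,z)$ with $u\in V$ and $z\in V^\perp$. Let $\Pi_V^{j}$ be the orthogonal projection on functions of Hermite degree exactly $j$ in $z$, with arbitrary dependence on $u$. Superscripts such as ${\le}k$ and $[1,k]$ denote sums of these projections. We write $\E_V=\Pi_V^0$ for the conditional expectation given $u$, and $O_V$ for the group of orthogonal maps that fix $V$ pointwise.

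\begin{definition}[Alignment exponent and leap]
The \emph{alignment exponent} of $f$ given $V$ is
\[
k_V(f):=\inf\Big\{k\ge1:\ \max_y\|\Pi_V^{[1,k]}f_y\|>n^{-k}\Big\}.
\]
If $f$ has index subspace $W$, then, with $\max\emptyset=0$,
\[
\Leap_\epsilon(f):=\sup\{k_V(f):\ V\subseteq W,\ \|f-\E_Vf\|>\epsilon\}.
\]
\end{definition}

For a fixed link and large $n$, the exponent $k_V$ is the generative leap relative to $V$ of~\cite{DLB25}. The threshold $n^{-k}$ allows the link to vary with $n$. It also matches the initial alignment of~\cite{ACHM22}, which weights the Fourier mass at a fixed degree $j$ by roughly $n^{-j}$. Indeed, the Gaussian analogue $\max_y\sum_{j\ge1}n^{-j}\|\Pi_V^jf_y\|^2$ lies between $n^{-3k_V(f)}$ and $2n^{-k_V(f)}$.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds. Let $\cC_n$ be a set of $D$-shallow targets with $L$ labels that is closed under $f\mapsto f\circ Q$ for all orthogonal $Q$. Let $D$ be polylogarithmic and $L$ quasi-polynomial.
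\begin{itemize}
\item[a)] If the targets have polylogarithmic index, the following are equivalent:
\begin{itemize}
\item[(1)] $\cC$ is learnable with noise;
\item[(2)] $\sup_{f\in\cC_n}\Leap_\epsilon(f)$ is polylogarithmic for every visible $\epsilon$;
\item[(3)] $\cC$ is SQ learnable.
\end{itemize}
Moreover, learnability with noise at one visible accuracy $\epsilon$ implies SQ learnability at accuracy $4\epsilon$.
\item[b)] For any index, $\cC$ is weakly learnable with noise if and only if $\sup_{f\in\cC_n}k_{\{0\}}(f)$ is polylogarithmic, if and only if $\cC$ is weakly SQ learnable.
\end{itemize}
In each part, the SQ learner depends on $\cC$ only through numerical parameters.
\end{theorem}

The core is the following unconditional reduction.

\begin{theorem}\label{thm:reduction}
Let $\ell,\lambda\ge2$ be integers with $k:=2304\,\ell\lambda\le n$. Let $V$ be spanned by at most $n/2$ coordinate vectors. Let $f$ be a $D$-shallow target with $k_V(f)>k$, and let $\delta\le1/(18Ln^D)$.

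Suppose a circuit of size $T$ distinguishes, with advantage $A$, between $m$ examples from $\cD_\delta(f\circ Q)$, for one Haar-random $Q\in O_V$, and $m$ examples from $\cD_\delta(\E_Vf)$. Then a circuit of size $O(qT)$ has advantage at least $A-4m\ell2^{-\lambda}$ on $\mathrm{LWE}_\ell$.
\end{theorem}

\begin{corollary}\label{cor:lower}
Under Assumption~\ref{ass} there is a constant $C$ with the following property. Let $f$ be $D$-shallow, $\dim V\le n/2$, $\delta\le1/(18Ln^D)$ and $\gamma\in(0,1]$. Suppose that for every orthogonal $Q$, a learner of cost $T$ run on $\cD_\delta(f\circ Q)$ achieves
\[
\|h-f\circ Q\|^2\le\|f-\E_Vf\|^2-\gamma
\]
with probability at least $2/3$. Then
\[
\min\{k_V(f),n\}\le C\Big(\log\frac{T}{\gamma\delta}\Big)^{2/c}.
\]
\end{corollary}

\begin{remark}
A rotation-equivariant learner that succeeds on $f$ succeeds on its whole orbit. For such learners, Corollary~\ref{cor:lower} is a lower bound for a single fixed target. SGD on a fully connected network with Gaussian initialization is equivariant~\cite{Ng04,AB22}. It is therefore covered, with any batch size and no gradient noise, provided its success survives rounding to quasi-polynomially many bits.
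\end{remark}

\begin{remark}
For an example that is not periodic in any direction, take the Boolean concept $\sgn\mathrm{Re}\,(x_1+\ii x_2)^k$ with $k\le n$ odd, a version of the planar construction in~\cite{DKKZ20}. It is a sum of $k$ sign neurons, and it is orthogonal to all polynomials of degree below $k$. If $k=(\log n)^{\omega(1)}$, its orbit cannot be weakly learned in quasi-polynomial time at some $\delta=n^{-O(1)}$. Appendix~\ref{app:cube} gives an analogue of Theorem~\ref{thm:reduction} on the hypercube.
\end{remark}

\section{Proof of Main Theorem}

We list the steps, state the three propositions behind them, and then combine the propositions. A frequency is split as $\xi=(\xi_V,\xi_\perp)$ along $V$ and $V^\perp$.

\paragraph{Proof Outline of Theorem~\ref{thm:main}.}
\begin{enumerate}
\item If $k_V(f)$ is large, then $f-\E_Vf$ is close to a cosine network with only fast waves (Proposition~\ref{prop:filter}).
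\item One LWE sample can be turned into one noisy example of any such network, composed with a rotation selected by the secret (Proposition~\ref{prop:plant}). This gives Theorem~\ref{thm:reduction}.
\item Hence the existence of a noise-tolerant learner bounds the leap. A subspace-growing SQ algorithm then cannot get stuck (Proposition~\ref{prop:algorithm}).
\end{enumerate}

In the first two propositions, $\ell,\lambda,k,V$ are as in Theorem~\ref{thm:reduction}, and $B:=n^D$.

\begin{proposition}\label{prop:filter}
Let $g$ be $D$-shallow with $\|\Pi_V^{[1,k]}g\|\le n^{-k}$. There is a cosine network $\Fhi$ of weight at most $2B$, all of whose frequencies satisfy $|\xi_\perp|^2\ge32\ell\lambda$, such that
\[
\|g-\E_Vg-\Fhi\|\le7B\,2^{-\lambda}.
\]
\end{proposition}

Split the $n'\ge n/2$ coordinates of $z$ into blocks $z_1,\dots,z_\ell$, each of size at least $\lfloor n'/\ell\rfloor$. For $s\in\{\pm1\}^\ell$, define $S_s\in O_V$ by
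\[
S_s(u,z_1,\dots,z_\ell)=(u,s_1z_1,\dots,s_\ell z_\ell).
\]
Let $\cB_\rho(g)$ be the law of $(x,o)$, where $x$ is Gaussian and $o\in\{\pm1\}$ has conditional mean $\rho g(x)$.

\begin{proposition}\label{prop:plant}
Let $g:\R^n\to[0,1]$ be as in Proposition~\ref{prop:filter}, and let $0<\rho\le1/(9B)$. For each $U\in O_V$ there is a randomized map from $(a,b)\in\Z_q^\ell\times\Z_q$ to $(x,o)$ with the following properties.
\begin{itemize}
\item[i)] On an LWE sample with secret $s$, its output is within total variation distance $e(U)$ of $\cB_\rho(g\circ US_s)$, where $\E\,e(U)\le3\ell2^{-\lambda}$ for Haar-random $U$.
\item[ii)] On a uniform sample, its output is within $\ell2^{-\lambda}$ of $\cB_\rho(\E_Vg)$.
\item[iii)] Once its coins are fixed, $u$ is constant, $z_i$ depends only on $a_i$, and $o$ depends only on $b$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:algorithm}
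Let $1\le r\le n/2$, $1\le k<n$ and $n^k\ge L/\epsilon$. There is an SQ learner of cost $n^{O(Dkr)}$ that achieves $\|h-f\|\le2\epsilon$ for every $D$-shallow target $f$ of index $r$ with $\Leap_\epsilon(f)\le k$.
\end{proposition}

Propositions~\ref{prop:filter} and~\ref{prop:algorithm} are proved in Appendices~\ref{app:filter} and~\ref{app:algorithm}. The idea of growing a subspace from conditional moments is from~\cite{DIKZ25,DIKR25,DLB25}. We give a separate analysis because the errors must be controlled over polylogarithmically many rounds, for links that may be discontinuous.

\subsection{Proof of Proposition~\ref{prop:plant}}

\paragraph{From a residue to a Gaussian block.}
This step is a variant of the Gaussian preimage sampling in~\cite{GVV22}. We use the Fej\'er kernel
\[
\mathcal K(t)=\sum_{|j|\le q-2}\Big(1-\frac{|j|}{q-1}\Big)e^{\ii jt}\ \ge0,
\]
which makes the identity we need exact. Fix a vector $\eta$ with $|\eta|^2\ge2\lambda$. Define a joint law of a standard Gaussian vector $Z$ and a residue $\tilde a\in\Z_q$ by
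\[
\Pr[\tilde a=a\mid Z]=\tfrac1q\,\mathcal K(\eta\cdot Z-2\pi a/q).
\]
Summing over $a$ leaves only the term $j=0$, so these are probabilities. Summing against $e^{\pm2\pi\ii a/q}$ leaves only $j=\pm1$, so
\begin{equation}\label{eq:phase}
\E\big[e^{\pm2\pi\ii\tilde a/q}\mid Z\big]=\Big(1-\frac1{q-1}\Big)e^{\pm\ii\eta\cdot Z}.
\end{equation}
Since $\E e^{\ii j\eta\cdot Z}\le e^{-j^2\lambda}$, every $a$ satisfies
\[
|q\Pr[\tilde a=a]-1|\le2\sum_{j\ge1}e^{-j^2\lambda}\le\frac2{e^\lambda-1}\le2\cdot2^{-\lambda}.
\]
Thus $\tilde a$ has full support and is within $2^{-\lambda}$ of uniform in total variation. Let $P_\eta(\cdot\mid a)$ be the law of $Z$ given $\tilde a=a$.

\paragraph{The map.}
Let $\mu$ be the measure of $\Fhi$, with mass $B'\le2B$. Put $\kappa'=\kappa(1-\frac1{q-1})^\ell$. Since $q>2\ell$, we have $\kappa'\ge1/4$. Given $(a,b)$, proceed as follows.
\begin{enumerate}
\item Draw a standard Gaussian $u\in V$ and draw $(\xi,\theta)\sim\mu/B'$. Let $\eta_1,\dots,\eta_\ell$ be the blocks of $U^{\top}\xi_\perp$. Call the draw \emph{good} if $|\eta_i|^2\ge2\lambda$ for all $i$.
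\item If the draw is good, sample $z_i\sim P_{\eta_i}(\cdot\mid a_i)$ independently. Sample $o\in\{\pm1\}$ with mean
\begin{equation}\label{eq:mean}
\rho\,\E_Vg(u)+\frac{\rho B'}{\kappa'}\cos\Big(\frac{2\pi b}q+\xi_V\cdot u+\theta\Big).
\end{equation}
\item If the draw is not good, or if $B'=0$, sample a standard Gaussian $z$ and sample $o$ with mean $\rho\,\E_Vg(u)$.
\end{enumerate}
The absolute value of~\eqref{eq:mean} is at most $\rho(1+8B)\le1$. For iii), sample in advance one value of $z_i$ for each possible $a_i$, and one value of $o$ for each possible $b$.

\paragraph{Most draws are good.}
For fixed $\xi$, the direction of $U^\top\xi_\perp$ is uniform. We use~\cite[Lemma 2.2]{DG03}: for a uniform unit vector in $\R^{n'}$ and $\beta<1$, a fixed set of $p<n'$ coordinates has squared length at most $\beta p/n'$ with probability at most $\exp(\frac p2(1-\beta+\ln\beta))$. For $\beta=1/8$ this is at most $e^{-p/2}$. Our blocks have $p\ge2\lambda$ and $p/n'\ge1/(2\ell)$. So, except with probability $2^{-\lambda}$, a given block has $|\eta_i|^2\ge|\xi_\perp|^2/(16\ell)\ge2\lambda$. Averaged over $U$, a draw fails to be good with probability at most $\ell2^{-\lambda}$.

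\paragraph{The output law.}
Fix $U$ and a good $(\xi,\theta)$. Replace the uniform residues $a_i$ by independent residues with the marginal laws of $\tilde a$ for $\eta=\eta_i$. This changes the law of the input by at most $\ell2^{-\lambda}$. It makes $x$ exactly Gaussian, and it makes the $a_i$ conditionally independent given $x$.

If $b$ is uniform and independent of $a$, the cosine in~\eqref{eq:mean} averages to zero. This proves ii). If $b=a\cdot s+e$, then~\eqref{eq:phase} gives
\[
\E\big[e^{2\pi\ii b/q}\mid x\big]=\kappa'\exp\Big(\ii\sum_is_i\,\eta_i\cdot z_i\Big).
\]
Since $\xi\cdot US_sx=\xi_V\cdot u+\sum_is_i\,\eta_i\cdot z_i$, it follows that
\begin{equation}\label{eq:ideal}
\E[o\mid x]=\rho\,\E_Vg(u)+\rho B'\cos(\xi\cdot US_sx+\theta).
\end{equation}
The average of the right side over \emph{all} draws is $\rho(\E_Vg+\Fhi)(US_sx)$. By Proposition~\ref{prop:filter}, the law with this conditional mean is within $\frac\rho2\cdot7B2^{-\lambda}\le2^{-\lambda}$ of $\cB_\rho(g\circ US_s)$. We may therefore take
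\[
e(U)=\Pr[\text{the draw is not good}\mid U]+\ell2^{-\lambda}+2^{-\lambda},
\]
which proves i). When $B'=0$, only the last term is needed. \qed

\subsection{Proof of Theorem~\ref{thm:reduction}}

Since $k_V(f)>k$, Proposition~\ref{prop:plant} applies to every $f_j$ with $\rho=2L\delta$. Draw one Haar-random $U\in O_V$. For each input sample, choose $j$ uniformly from $\{1,\dots,L\}$ and apply the map for $g=f_j$ to get $(x,o)$. If $o=1$, output $(x,j)$. Otherwise output $x$ with a fresh uniform label.

If $(x,o)$ had exactly the law $\cB_\rho(f'_j)$ for a target $f'$, the output would satisfy
\[
\Pr[y\mid x]=\frac{1+\rho f'_y(x)}{2L}+\frac1L\sum_j\frac{1-\rho f'_j(x)}{2L}=\delta f'_y(x)+\frac{1-\delta}L .
\]
So its law would be $\cD_\delta(f')$. We use this for $f'=f\circ US_s$ and for $f'=\E_Vf$. Given $(U,s)$, the $m$ outputs are independent, and $US_s$ is Haar-distributed for every $s$. Hence LWE inputs produce the first law in the theorem up to $3m\ell2^{-\lambda}$, and uniform inputs produce the second up to $m\ell2^{-\lambda}$.

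Running the given circuit on the outputs thus has advantage at least $A-4m\ell2^{-\lambda}$. The matrix $U$ and all other coins are independent of the LWE instance, so some fixed choice of them preserves this advantage. By iii), each bit read by the circuit is then a function of a single element of $\Z_q$. A lookup table of size $O(q)$ computes it. In particular, the reduction never has to evaluate $f$ or do real arithmetic. \qed

\subsection{Proof of Corollary~\ref{cor:lower}}

After rotating $f$, we may assume that $V$ is a coordinate subspace. Given examples from $\cD_\delta(f')$, run the learner to get $h$. On a fresh example, the quantity
\[
\frac2\delta\Big(h_y(x)-\frac{1-\delta}L\Big)-|h(x)|^2
\]
is bounded by $3/\delta$ and has mean $2\langle h,f'\rangle-\|h\|^2=\|f'\|^2-\|h-f'\|^2$.

If $f'=\E_Vf$, this mean is at most $\|\E_Vf\|^2$. If $f'=f\circ Q$, it is at least $\|\E_Vf\|^2+\gamma$ with probability $2/3$, because $\|f\|^2=\|\E_Vf\|^2+\|f-\E_Vf\|^2$. Average over $O(\delta^{-2}\gamma^{-2})$ examples and compare with a hard-wired threshold. This gives a distinguisher with advantage $1/2$ whose size and sample count are at most $T'=(T/\gamma\delta)^{O(1)}$.

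Let $k_0=\min\{k_V(f),n\}-1$ and $\ell=\lambda=\lfloor\sqrt{k_0}/48\rfloor$, so that $2304\,\ell\lambda\le k_0$. We may assume that $\ell$ is large. Theorem~\ref{thm:reduction} gives a circuit of size $O(qT')$ with advantage at least $\frac12-4T'\ell2^{-\ell}$ on $\mathrm{LWE}_\ell$. By Assumption~\ref{ass}, either $4T'\ell2^{-\ell}>1/4$ or this size exceeds $2^{\ell^c}$. In both cases $\log T'=\Omega(\ell^c)=\Omega(k_0^{c/2})$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The value $\delta=1/(18Ln^D)$ is visible.

a) Suppose $\cC$ is learnable with noise at a visible accuracy $\epsilon\le1$. Let $f\in\cC_n$, and let $V\subseteq W$ satisfy $\|f-\E_Vf\|>2\epsilon$. The orbit of $f$ lies in $\cC_n$, so Corollary~\ref{cor:lower} applies with $\gamma=\epsilon^2$. It bounds $k_V(f)$ by a polylogarithm that does not depend on $f$ or $V$. The same bound holds for $\Leap_{2\epsilon}(f)$, which proves (1)$\Rightarrow$(2).

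Proposition~\ref{prop:algorithm}, with polylogarithmic $k$, gives (2)$\Rightarrow$(3). Applied with $2\epsilon$ in place of $\epsilon$, it also gives the claim about accuracy $4\epsilon$.

The implication (3)$\Rightarrow$(1) is Kearns' simulation. For a query $\psi$,
\[
\E_{\cD_\delta(f)}\psi=\delta\,\E_{\cD_1(f)}\psi+(1-\delta)\,\E_x\tfrac1L\textstyle\sum_y\psi(x,y).
\]
So a query of tolerance $\tau$ can be answered from $O(\delta^{-2}\tau^{-2})$ examples, with a logarithmic factor for the union bound over queries.

b) If $\cC$ is weakly learnable with noise, Corollary~\ref{cor:lower} with $V=\{0\}$ bounds $k_{\{0\}}(f)$ by a polylogarithm $k$. Given such a bound, $\|\Pi^{[1,k]}_{\{0\}}f\|^2>n^{-2k}$. There are at most $Ln^{2k}$ Hermite coefficients of $f$ of degree at most $k$. Estimate each to accuracy $n^{-2k}/(2L)$ by a clipped query, as in Appendix~\ref{app:algorithm}. Project the resulting polynomial pointwise on the simplex, which cannot increase its distance to $f$. The squared error is at most $\|f-\E f\|^2-n^{-2k}/2$, so $\cC$ is weakly SQ learnable. Kearns' simulation closes the cycle. \qed

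\section{Conclusion and Future Work}

Under LWE, the leap decides quasi-polynomial learnability of rotation-invariant shallow multi-index classes for all noise-tolerant algorithms. Three extensions are left open. One is to replace quasi-polynomial by polynomial time, which requires hardness for alignment exponents that grow arbitrarily slowly. Another is to reach a small constant noise rate for every link. Our reduction plants one wave per example, so its signal is inversely proportional to the weight of the cosine network. The third is to treat deeper networks of large rank, which need not be shallow in our sense.

\appendix

\section{Proof of Proposition~\ref{prop:filter}}\label{app:filter}

We drop the subscript $V$ from the projections, and set
\[
R=32\ell\lambda,\qquad \nu=\frac1{192\ell},\qquad d=768\ell\lambda .
\]
Then $\nu R=\lambda/6$, $\nu d=4\lambda$ and $k=3d$.

Take a cosine network $F_0$ of weight at most $B$ with $\|g-F_0\|\le n^{-k}$. We have $\E_V\cos(\xi\cdot x+\theta)=e^{-|\xi_\perp|^2/2}\cos(\xi_V\cdot u+\theta)$. So $F:=F_0-\E_VF_0$ is a cosine network, whose measure $\mu$ has mass at most $2B$. Moreover,
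\begin{equation}\label{eq:F}
\|g-\E_Vg-F\|\le n^{-k},\qquad\|\Pi^{\le k}F\|\le2n^{-k}.
\end{equation}

\paragraph{One wave.}
Write $\phi=\cos(\xi\cdot x+\theta)$ and $t=|\xi_\perp|^2$. The generating function of the Hermite polynomials $\mathrm{He}_j$ gives
\[
\Pi^je^{\ii\xi\cdot x}=e^{\ii\xi_V\cdot u}\,e^{-t/2}\,\frac{(\ii\sqrt t)^j}{j!}\,\mathrm{He}_j\Big(\frac{\xi_\perp\cdot z}{\sqrt t}\Big).
\]
Its squared norm is $\Pr[\Poi(t)=j]$. Apply Markov's inequality with $\E a^{\Poi(t)}=e^{(a-1)t}$, for $a=1/2$ and for $a=1+\nu\ge2^\nu$, and take real parts. This yields
\begin{equation}\label{eq:wave}
\|\Pi^{\le d}\phi\|\le2^{d/2}e^{-t/4},\qquad\|\Pi^{>d}\phi\|\le2^{-2\lambda}e^{\nu t/2}.
\end{equation}
Let $\Delta$ be the Laplacian in $z$. Since $\mathrm{He}_j''=j(j-1)\mathrm{He}_{j-2}$, the same formula gives
\begin{equation}\label{eq:laplace}
t^j\,\Pi^{\le d}\phi=(-\Delta)^j\,\Pi^{\le d+2j}\phi .
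\end{equation}
If $p$ has degree at most $k$ in $z$, its Hermite expansion shows that
\begin{equation}\label{eq:bernstein}
\|\Delta p\|^2\le n\sum_i\|\partial_i^2p\|^2\le nk^2\|p\|^2\le n^3\|p\|^2 .
\end{equation}

\paragraph{The filter.}
Let $M(t)=\Pr[\Poi(\nu t)<\lambda]\in[0,1]$. It has three properties:
\begin{align}
1-M(t)&\le(\nu t)^\lambda/\lambda!\le(e/6)^\lambda\le2^{-\lambda}&&\text{for }t\le R,\label{eq:M1}\\
M(t)&\le2^\lambda e^{-\nu t/2}&&\text{for }t\ge0,\label{eq:M2}\\
|M^{(j)}(t)|&\le(2\nu)^j&&\text{for }t\ge0,\ j\ge0.\label{eq:M3}
\end{align}
The first uses the $\lambda$-th factorial moment, and the second is Markov's inequality. For the third, note that differentiating $\E\psi(\Poi(\nu t))$ in $t$ replaces $\psi$ by $\nu$ times its forward difference.

Define
\[
G=\int M(t)\,\phi\,d\mu,\qquad\Fhi=\int_{t\ge R}(1-M(t))\,\phi\,d\mu .
\]
The network $\Fhi$ has the required weight and frequencies. By~\eqref{eq:M1},
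\begin{equation}\label{eq:split}
\|F-\Fhi-G\|\le2B\,2^{-\lambda}.
\end{equation}

\paragraph{The slow part is small.}
By~\eqref{eq:wave} and~\eqref{eq:M2},
\begin{equation}\label{eq:high}
\|\Pi^{>d}G\|\le2B\,2^{-\lambda}.
\end{equation}
For the low degrees, expand $M(t)=\sum_{j<d}c_jt^j+\mathrm{rem}(t)$. By~\eqref{eq:M3}, $|c_j|\le(2\nu)^j/j!$ and
\[
|\mathrm{rem}(t)|\le(2\nu t)^d/d!\le(8\nu)^de^{t/4}.
\]
The operators $(-\Delta)^j\Pi^{\le d+2j}$ are bounded, so we may integrate~\eqref{eq:laplace} against $\mu$:
\[
\Pi^{\le d}G=\sum_{j<d}c_j(-\Delta)^j\Pi^{\le d+2j}F+\int\mathrm{rem}(t)\,\Pi^{\le d}\phi\,d\mu .
\]
Here $d+2j\le k$. Using~\eqref{eq:F} and~\eqref{eq:bernstein} for the sum, and~\eqref{eq:wave} for the integral, we get
\begin{equation}\label{eq:low}
\|\Pi^{\le d}G\|\le e^{2\nu}n^{3d/2}\cdot2n^{-k}+2B(8\sqrt2\,\nu)^d\le3n^{-k/2}+2B\,2^{-\lambda}.
\end{equation}
Adding~\eqref{eq:F}, \eqref{eq:split}, \eqref{eq:high} and~\eqref{eq:low} gives
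\[
\|g-\E_Vg-\Fhi\|\le4n^{-k/2}+6B\,2^{-\lambda}\le7B\,2^{-\lambda}.
\]
This is the claimed bound. \qed

\section{Proof of Proposition~\ref{prop:algorithm}}\label{app:algorithm}

Let $B=n^D$ and $K=n^{D(k+1)}$. For the analysis, fix cosine networks $F_y$ of weight at most $B$ and bandwidth at most $K$ with $\|f_y-F_y\|\le n^{-k-1}$. Set
\[
\omega=\frac{n^{-D-4k}}{10},\quad\Lambda=(K+k)n^{k+1},\quad\Gamma=\frac{5n\Lambda}\omega,\quad\tau=\frac{\omega}{4n\Lambda\Gamma^r},\quad\beta_i=\Gamma^i\tau .
\]

\paragraph{The statistics.}
In round $i$, write $x=(u,z)\in\R^i\times\R^{n-i}$, and let $H_\alpha(z)$ be the orthonormal Hermite polynomials. For an orthogonal matrix $P$, a vector $\zeta\in\R^i$ with $|\zeta|\le K$, and a multi-index of degree $|\alpha|\le k$, put
\[
c_P(y,\zeta,\theta,\alpha)=\E\big[f_y(Px)\,\varphi(x)\big],\qquad\varphi(x)=\cos(\zeta\cdot u+\theta)H_\alpha(z).
\]
We record three facts.

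\emph{Estimation.} Since $\|\varphi\|\le1$, clipping $\varphi$ at $\pm2/\tau$ changes $c_P$ by at most $\tau/2$. So one query of tolerance $\tau^2/4$ gives $c_P$ to accuracy $\tau$.

\emph{Stability.} By Cauchy--Schwarz, $c_P$ is $1$-Lipschitz in $\zeta$. It is also $\Lambda$-Lipschitz in $P$ for the operator norm. Indeed, the formula $\mathrm{He}_j(t)=\E(t+\ii Z)^j$, with $Z\sim\cN(0,1)$, gives $|H_\alpha(z)|\le(1+|z|)^{|\alpha|}$. As $\partial_jH_\alpha=\sqrt{\alpha_j}H_{\alpha-e_j}$, we get $|\nabla\varphi(x)|\le(K+k)(1+|x|)^k$. Therefore
\[
|c_P-c_{P'}|\le\E|\varphi(P^\top x)-\varphi(P'^\top x)|\le(K+k)\,\E(1+|x|)^{k+1}\,\|P-P'\|_{\rm op}.
\]
Finally, $\E(1+|x|)^{k+1}\le(1+\sqrt{n+2k+2})^{k+1}\le n^{k+1}$.

\emph{Direction.} For $|\alpha|<k$, define $v_P=v_P(y,\zeta,\theta,\alpha)\in\R^{n-i}$ by
\[
(v_P)_j=\sqrt{\alpha_j+1}\;c_P(y,\zeta,\theta,\alpha+e_j)=\E\big[f_y(Px)\cos(\zeta\cdot u+\theta)\,(z_j-\partial_j)H_\alpha(z)\big].
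\]
If the first $i$ columns of $P$ lie in $W$, then $P(0,v_P)\in W$. To see this, note that every vector of $W^\perp$ has the form $P(0,w)$. The function $f_y(Px)\cos(\zeta\cdot u+\theta)$ is constant along $(0,w)$. Gaussian integration by parts in that direction gives $w\cdot v_P=0$.

\paragraph{Growing the subspace.}
Start from $i=0$ and $\hat P=I$. In round $i$, estimate the vectors $v_{\hat P}$ for all $y$, all $|\alpha|<k$, both $\theta\in\{0,\pi/2\}$, and all $\zeta$ in an $\omega$-net of the ball of radius $K$. If every estimate has length below $\omega$, stop. Otherwise pick an estimate $\hat v$ with $|\hat v|\ge\omega$ and an orthogonal matrix $\hat O$ with first column $\hat v/|\hat v|$. Replace $\hat P$ by $\hat P\diag(I_i,\hat O)$, and go to round $i+1$.

We claim that in round $i$ there is an orthogonal $P$, with its first $i$ columns in $W$, such that $\|P-\hat P\|_{\rm op}\le\beta_i$. This holds for $i=0$, and it forces $i\le r$. Assume it holds in round $i$. Every estimate $\hat v$ and the corresponding exact vector $v=v_P$ then satisfy
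\begin{equation}\label{eq:verr}
|\hat v-v|\le\sqrt{nk}\,(\Lambda\beta_i+\tau)\le2n\Lambda\beta_i\le\omega/2 .
\end{equation}
For the chosen estimate we have $v\ne0$, and the unit vectors $\hat v/|\hat v|$ and $v/|v|$ are within $4n\Lambda\beta_i/\omega$. Compose $\hat O$ with the plane rotation that takes the first of them to the second. This gives an orthogonal $O$ with first column $v/|v|$ and $\|O-\hat O\|_{\rm op}\le4n\Lambda\beta_i/\omega$. The matrix $P\diag(I_i,O)$ has its first $i+1$ columns in $W$, and it is within $\Gamma\beta_i$ of the new $\hat P$. This proves the claim.

\paragraph{The subspace at termination.}
Let $V\subseteq W$ be the span of the first $i$ columns of $P$ when the algorithm stops. By~\eqref{eq:verr}, $|c_P|\le2\omega$ for $1\le|\alpha|\le k$, for $\zeta$ in the net, and for $\theta\in\{0,\pi/2\}$. Hence $|c_P|\le3\sqrt2\,\omega\le5\omega$ for all $|\zeta|\le K$ and all $\theta$.

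In the coordinates given by $P$, the projection $\Pi_V^{[1,k]}$ of any wave of $F_y$ is a combination of at most $n^{2k}$ of these functions $\varphi$, with coefficients bounded by $1$. So $X=\|\Pi_V^{[1,k]}f_y\|$ satisfies
\[
X^2=\langle f_y,\Pi_V^{[1,k]}F_y\rangle+\langle\Pi_V^{[1,k]}f_y,f_y-F_y\rangle\le5\omega Bn^{2k}+Xn^{-k-1}\le\tfrac12n^{-2k}+\tfrac12Xn^{-k}.
\]
Thus $X\le n^{-k}$ for every $y$, and $k_V(f)>k\ge\Leap_\epsilon(f)$. By the definition of the leap,
\[
\|f-\E_Vf\|\le\epsilon .
\]

\paragraph{Fitting the link.}
Let $u$ and $\hat u$ now denote the first $i$ coordinates of $P^\top x$ and $\hat P^\top x$. Cut each coordinate of $\hat u$ into $N$ intervals of equal Gaussian measure. For each of the $N^i$ cells and each $y$, estimate the mean of $f_y$ on the cell to accuracy $n^{-k-1}$. This takes one query of tolerance $N^{-i}n^{-k-1}$. Output the resulting piecewise constant function, projected on the simplex.

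The exact cell means form the best piecewise constant approximation of $f$, so it suffices to exhibit a good one. Write $\E_VF_y=\bar F_y(u)$. The function $\bar F_y$ is $BK$-Lipschitz, and
\[
\|\E_Vf_y-\bar F_y(u)\|\le n^{-k-1},\qquad\|\bar F_y(u)-\bar F_y(\hat u)\|\le BK\sqrt n\,\beta_r\le n^{-k-1}.
\]
Resampling a standard Gaussian within its interval moves it by $O(N^{-1/2})$ in mean square. Indeed, the two unbounded intervals contribute $O(N^{-1/2})$ by Cauchy--Schwarz, and the others have total length $O(\sqrt{\log N})$. So $\bar F_y(\hat u)$ is within $O(BK\sqrt r\,N^{-1/4})$ of its cell means in $L^2$. This is at most $n^{-k-1}$ for some $N=n^{O(Dk)}$. Together with the estimation error,
\[
\|h-f\|\le\epsilon+4\sqrt L\,n^{-k-1}\le2\epsilon .
\]
The sizes of the nets, the number of cells and all inverse tolerances are $n^{O(Dkr)}$. Real quantities are needed only to accuracy $n^{-O(Dkr)}$. This gives the stated cost. \qed

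\section{Shallowness of Common Targets}\label{app:examples}

We prove the claims in Remark~\ref{rem:examples}.

\paragraph{One halfspace.}
Let $g=\mathbf 1[t>b]$, where $t=w\cdot x$ and $|w|=1$, and let $N\ge2$. We claim that some cosine network of weight $O(\log N)$ and bandwidth at most $2\sqrt N$ is within $O(N^{-1/4})$ of $g$.

Note that $\Pr[|t|\ge\sqrt N]\le1/N$. So if $|b|>\sqrt N$, a constant suffices. Otherwise $g$ agrees almost everywhere on $|t|<\sqrt N$ with the square wave
\[
\frac12+\frac2\pi\sum_{j\text{ odd}}\frac1j\sin\frac{j\pi(t-b)}{2\sqrt N}.
\]
Keep the terms with $j\le N$. They have the stated weight and bandwidth. By Parseval, the squared remainder has integral $O(N^{-1/2})$ over one period. The periodized Gaussian density is bounded by a constant, so the claim follows.

\paragraph{Trees and quantized links.}
Under products of cosine networks, weights multiply and bandwidths add. The weight also bounds the sup norm. A tree of depth $D$ is a sum of at most $2^D$ products of at most $D$ halfspace indicators, with coefficients in $[0,1]$. Replace each indicator by its network for $N=n^{24Dk}$, which has weight at most $n^3/2$. The result has weight at most $n^{3D}$ and bandwidth $n^{O(Dk)}$. By telescoping, its error is $O(Dn^{3D}N^{-1/4})\le n^{-k}$. This proves i).

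Binary search locates a projection among $2^p$ intervals with $p$ halfspace queries. So ii) is a special case of i).

\paragraph{One hidden layer.}
Threshold neurons are halfspaces. A Lipschitz neuron has the form $\psi(t)$, with $t$ as above, where $|\psi(0)|$ and the Lipschitz constant of $\psi$ are $n^{O(D)}$. Clipping $t$ to $[-n^2,n^2]$ in every neuron changes the network by $e^{-\Omega(n^4)}$ in $L^2$. The clipped neuron equals
\[
\psi(-n^2)+\int_{-n^2}^{n^2}\psi'(b)\,\mathbf 1[t>b]\,db .
\]
So the clipped network is a combination of halfspace indicators and a constant, with total absolute coefficient $n^{O(D)}$. Approximating each indicator with $N=n^{O(Dk)}$ proves iii). \qed

\section{The Hypercube}\label{app:cube}

On $\{\pm1\}^n$ no filter is needed, and swaps of coordinates replace sign flips. Write $g=\sum_S\hat g(S)\chi_S$ with $\chi_S(x)=\prod_{i\in S}x_i$. Learning parities with noise, $\mathrm{LPN}_\ell$, is the problem of distinguishing samples $(a,\,a\cdot s+e)$ over $\mathbb F_2$ from uniform ones. Here $s$ and $a$ are uniform in $\mathbb F_2^\ell$, and $\Pr[e=1]=1/4$.

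\begin{theorem}
Let $g:\{\pm1\}^n\to[-1,1]$ satisfy $\sum_S|\hat g(S)|\le B$, and let $\delta\le\min\{1,1/(2B)\}$. Let $w^2$ be the Fourier weight of $g$ on the sets with $\min\{|S|,n-|S|\}<k$. Consider $m$ examples with uniform $x$ and labels $y\in\{\pm1\}$ of mean $\delta g(\pi x)$, for one uniformly random permutation $\pi$. If a circuit of size $T$ distinguishes them from uniform examples with advantage $A$, then a circuit of size $T+O(mn\ell)$ has advantage at least
\[
A-m\big(w+2^\ell(3/4)^{\lfloor k/2\rfloor}\big)
\]
on $\mathrm{LPN}_\ell$.
\end{theorem}

\begin{proof}
Discard the sets that contribute to $w$. This changes the law of an example by at most $w$. Let $B'$ be the sum of the remaining $|\hat g(S)|$; we may assume $B'>0$.

Draw a uniform permutation $U$ and independent uniform vectors $G_i\in\mathbb F_2^\ell$ for $i\le n/2$. Let $S_s$ swap the coordinates $2i-1$ and $2i$ whenever $G_i\cdot s=1$. Then $US_s$ is a uniform permutation.

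For each example, draw a remaining set $S$ with probability $|\hat g(S)|/B'$, and define $S'$ by $\chi_S(Ux)=\chi_{S'}(x)$. Let $I$ index the pairs with exactly one element in $S'$. Then
\[
\chi_S(US_sx)=\chi_{S'}(x)\,(-1)^{a(x)\cdot s},\qquad a(x):=\sum_{i\in I:\ x_{2i-1}\ne x_{2i}}G_i .
\]
If the vectors $(G_i)_{i\in I}$ span $\mathbb F_2^\ell$, then $a(x)$ is a surjective $\mathbb F_2$-linear function of the bits of $x$. In that case, given $(a,b)$, draw $x$ uniformly subject to $a(x)=a$, and draw $y$ with mean $2\delta B'\sgn(\hat g(S))\chi_{S'}(x)(-1)^b$. If the vectors do not span, output a uniform example.

Uniform inputs give exactly uniform outputs. On LPN inputs, whenever the vectors span, $x$ is uniform and $y$ has conditional mean $\delta B'\sgn(\hat g(S))\chi_S(US_sx)$. The average of this expression over $S$ is the required mean. With the coins fixed, the map costs $O(n\ell)$ gates per example.

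It remains to bound the probability of not spanning, which is at most $2^\ell\,\E2^{-|I|}$. The permutation $U$ induces a uniform matching of the coordinates, with one dummy element added if $n$ is odd. Complementing $S$ does not change $I$, so assume $k\le|S|\le n/2$. Reveal the partners of $\lfloor k/2\rfloor$ elements of $S$, each time choosing one that is still unmatched. After $t$ steps there are at most $n-2t$ possible partners, and at least $n/2-t$ of them are coordinates outside $S$. So each step adds a pair to $I$ with conditional probability at least $1/2$. Hence $\E2^{-|I|}\le(3/4)^{\lfloor k/2\rfloor}$.
\end{proof}

\end{document}
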